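\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The Media and Noise Models in Which Single-Source Localization Is an Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trilateration with squared distances is solved globally by the eigenvalues of one small matrix, however many senders there are. This paper determines how far that fact extends. We allow any analytic propagation medium in two or three dimensions, possibly inhomogeneous and anisotropic, and any analytic unimodal noise model. We then classify the cases in which the maximum likelihood estimate is given by an eigenvalue problem whose size is independent of the number of senders. In the plane, the medium must have constant curvature. In space, there are exactly two further families, each indexed by an integer. In every case, the log-likelihood must be a polynomial in one explicit function of the travel time. We construct a solver for each case, including one of order $8$ for the linear sound speed profile in space. The main step is a converse to the low rank of Euclidean distance matrices: we find all analytic Riemannian metrics in dimensions two and three for which some nonconstant function of the distance has finite rank.
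\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocating} a receiver from signals emitted at known positions is a basic task in radio positioning, underwater acoustics, and seismology. When the signal travels at constant speed, a Time Of Arrival (TOA) or Received Signal Strength (RSS) measurement gives an estimate $d_j$ of the distance from the receiver $x\in\RR^n$ to a sender $s_j$. The Maximum Likelihood (ML) cost is nonconvex, and the stationary point found by a local method need not be the estimate. See \cite{pun} for a study of these points.

The nonconvex problem
\begin{equation}\label{eq:sls}
\operatorname*{minimize}_x\ \sum_{j=1}^m w_j\bigl(\|x-s_j\|^2-d_j^2\bigr)^2
\end{equation}
is better behaved. It was solved globally in \cite{beck}, and with suitable weights it approximates the ML problem well \cite{cheung,chen}. Larsson et al.\ \cite{larsson} showed that all its stationary points come from the eigenvalues of a single matrix of order $2n+1$, whatever the value of $m$.

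Two simplifications lie behind \eqref{eq:sls}. The first concerns the noise, since \cite{larsson} reaches \eqref{eq:sls} by linearizing the transformation that makes the noise Gaussian. The second concerns the medium. In the ocean and in the ground, the speed depends on position, and sometimes on direction, so the rays bend. Localization then relies on numerical search or on approximate paths \cite{ramezani,spiesberger}, even for the linear speed profile, whose travel times have long been known in closed form \cite{slotnick}. We ask which of these simplifications can be removed without losing the eigenvalue formulation.

What makes \eqref{eq:sls} special is that matrices of squared distances have rank at most $n+2$. The same fact underlies multidimensional scaling and many self-calibration methods \cite{dokmanic}, and it has classical analogues in spherical and hyperbolic geometry \cite{blumenthal}. The converse results that we know of assume considerably more than bounded rank. Berger \cite{berger} characterized constant curvature by a relation among the distances of $n+2$ points. Positive definite functions of the distance with finite rank arise in the theory of harmonic manifolds and helical immersions \cite{besse,sakamoto}, and they are central to Szab\'o's proof of the Lichnerowicz conjecture for compact simply connected manifolds \cite{szabo}. In localization, the function and the rank are unknown, the kernel may be indefinite, and the medium is given only locally.

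In this paper, we answer the question for $n=2$ and $n=3$. The answer is Theorem~\ref{thm:main}, and it rests on three contributions. First, in Section~\ref{sec:eig}, we construct eigenvalue formulations in three families of media, two of which do not have constant curvature. Second, in the same section, we prove that any formulation of fixed size forces a function of the travel time to have finite rank. Third, in Sections~\ref{sec:rank} and \ref{sec:space}, we classify all media and functions with this property. In particular, the exact TOA and RSS likelihoods have no formulation of fixed size in any medium, so some approximation like the one in \cite{larsson} is unavoidable.

\section{The Cost Function in a General Medium}

A \emph{medium} is a real-analytic Riemannian metric $g$ on an open subset of $\RR^n$, $n\ge2$. Its geodesics are the \emph{rays}, and its distance $T(x,s)$ is the travel time. An isotropic medium with speed $c(x)$ has $g=\|dx\|^2/c^2$. Isometric media give the same localization problems in different coordinates.

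The noise is described by its negative log-likelihood $\ell(t,d)$, where $t$ is the true travel time and $d$ is the measured one. We assume that $\ell$ is analytic for $0<t,d<\delta$, that $\partial_t\ell$ has the sign of $t-d$, and that
\[
\ell(d,d)=0,\qquad \partial_t^2\ell(d,d)>0.
\]
This covers $\ell=(\Psi(t)-\Psi(d))^2$ for analytic $\Psi$ with $\Psi'>0$, which is the model of \cite{larsson}. TOA corresponds to $\Psi=t$, RSS to $\Psi=\log t$, and \eqref{eq:sls} to $\Psi=t^2$.

By a \emph{ball} we mean a geodesic ball $U$ of diameter less than $\delta$ whose closure lies in a strongly convex open set. Any two of its points are joined by a unique shortest ray, and $T^2$ is analytic on $U\times U$. For senders $s_j\in U$ and weights $w_j>0$, the ML estimate minimizes
\begin{equation}\label{eq:cost}
h(x)=\sum_{j=1}^m w_jh_j(x),\qquad h_j(x)=\ell(T(x,s_j),d_j).
\end{equation}

\subsection{Three Families of Media}

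The role of the squared distance will be played by
\[
C_\kappa(t)=\frac{2-2\cos(\sqrt\kappa\,t)}{\kappa},\qquad C_0(t)=t^2,
\]
where $\kappa\in\RR$. Note that $(C_\kappa')^2=C_\kappa(4-\kappa C_\kappa)$. Consider the isotropic media
\begin{align}
c&=\alpha\|x\|^2+v^Tx+\beta, & \kappa&=4\alpha\beta-\|v\|^2, \tag{M1}\\
c&=\alpha\|x\|^{1+k}+\beta\|x\|^{1-k}, & \kappa&=4k^2\alpha\beta, \tag{M2}\\
c&=\alpha\rho\sin k\vartheta, & \kappa&=-k^2\alpha^2, \tag{M3}
\end{align}
each on the set where $0<c<\infty$. In (M2) and (M3), we have $n=3$, $k\ge2$ is an integer, and $x_1+ix_2=\rho e^{i\vartheta}$.

The medium (M1) has constant curvature $\kappa$. It includes the homogeneous medium, the linear speed profile, and Maxwell's fish-eye. For $\alpha\beta>0$, (M2) is the generalized fish-eye of geometrical optics \cite{tyc}. The medium (M3) fills a wedge of angle $\pi/k$.

\begin{proposition}\label{prop:models}
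In each of (M1)--(M3), every point lies on a totally geodesic surface of curvature $\kappa$. On every ball,
\[
C_\kappa(T(x,s))=\frac{P(x,s)}{q(x)q(s)}
\]
for some polynomials $P$ and $q$, where $q$ has no zero in the ball.
\end{proposition}
\begin{proof}
By analyticity, we may take $x$ close to $s$. For (M1), the classical formula for the chordal distance reads
\[
C_\kappa(T)=\frac{\|x-s\|^2}{c(x)c(s)}.
\]

In (M2), each plane through the origin is totally geodesic. In a complex coordinate, $z\mapsto z^k$ is a local isometry from this plane to (M1) with speed $k(\alpha|z|^2+\beta)$. If $\theta$ is the angle between $x$ and $s$, we get
\[
C_\kappa(T)=\frac{\|x\|^{2k}+\|s\|^{2k}-2\|x\|^k\|s\|^k\cos k\theta}{k^2(\alpha\|x\|^{2k}+\beta)(\alpha\|s\|^{2k}+\beta)}.
\]
The numerator is a polynomial, since the $k$th Chebyshev polynomial has the parity of $k$.

In (M3), we have $g=(d\vartheta^2+g_0)/(\alpha\sin k\vartheta)^2$, where $g_0=(d\rho^2+dx_3^2)/\rho^2$ is hyperbolic. The surface over a geodesic of $g_0$ is totally geodesic. If $\theta$ is the arc length of that geodesic, then $z=e^{k(\theta+i\vartheta)}$ is a local isometry to (M1) with speed $k\alpha\operatorname{Im}z$. Hence
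\[
C_\kappa(T)=\frac{2\cosh k\theta-2\cos k(\vartheta_x-\vartheta_s)}{k^2\alpha^2\sin k\vartheta_x\,\sin k\vartheta_s},
\]
where $2\rho_x\rho_s\cosh\theta=\rho_x^2+\rho_s^2+(x_3-s_3)^2$. Multiplying by $\rho_x^k\rho_s^k$ makes the numerator and the denominator polynomial.
\end{proof}

\subsection{Formulations of Fixed Size}

We say that \eqref{eq:cost} has an \emph{eigenvalue formulation of size $N$} on a ball $U$ if there is a nonconstant analytic function $\zeta$ on $U$ with the following property. For every $m$ and all senders and measurements, there are $N\times N$ matrices $M_0(w)$ and $M_1(w)$, whose entries are polynomials of degree at most $N$ in the weights, such that
\[
\pi(w,\lambda)=\det\bigl(M_0(w)-\lambda M_1(w)\bigr)
\]
is not the zero polynomial, and $\pi(w,\zeta(\hat x))=0$ whenever $\hat x$ is a unique and nondegenerate global minimizer of $h$ in $U$.

This asks for little. Only one coordinate of the estimate has to be found, in any coordinate system, and the matrices may depend on $s_j$ and $d_j$ in any way. A solver that recovers $\hat x$ from an eigenvalue by a rational formula of bounded degree, as in \cite{larsson}, is also covered. Indeed, one can eliminate the eigenvalue by a resultant and take a companion pencil.

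\begin{theorem}\label{thm:main}
Let $n\in\{2,3\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] On some ball, \eqref{eq:cost} has an eigenvalue formulation of some size $N$.
\item[(b)] On some ball, the functions $\ell(T(\cdot,s),d)$ span a finite-dimensional space.
\item[(c)] Some ball is isometric to a ball in (M1), (M2), or (M3), and $\ell(t,d)$ is a polynomial in $C_\kappa(t)$ whose degree is bounded independently of $d$.
\end{enumerate}
\end{theorem}

Since the medium is analytic, the ball in (c) determines it by continuation. Polynomials in $C_\kappa(t)$ are even entire functions of $t$, so (c) excludes the exact TOA and RSS likelihoods.

\section{Eigenvalue Formulations and Finite Rank}\label{sec:eig}

In this section, we prove the implications (c)$\Rightarrow$(a) and (a)$\Rightarrow$(b). Gradients and Hessians are Euclidean here.

\subsection{Constructing the Matrices}

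\begin{proposition}\label{prop:suff}
If (c) holds, then (a) holds with $\zeta$ equal to any Cartesian coordinate of the model. The eigenvalues include the value of $\zeta$ at every nondegenerate stationary point.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:models}, $\nabla h=0$ is equivalent to polynomial equations $P_i(x;w)=0$, $i=1,\dots,n$. They are linear in $w$, and their degree in $x$ is at most some $E$ independent of $m$. Following Canny \cite{canny}, we perturb them to
\[
x_i^{E+1}=P_i(x;w)/\varepsilon.
\]
These relations reduce every polynomial to the span of the monomials with all exponents at most $E$, and each reduction lowers the total degree. Multiplication by $\zeta$ is thus represented by a matrix $M$ of order $(E+1)^n$, whose entries are polynomials of bounded degree in $w/\varepsilon$. The value of $\zeta$ at any solution is an eigenvalue of $M$.

Let $\pi(w,\lambda)\not\equiv0$ be the coefficient of the highest power of $1/\varepsilon$ in $\det(\lambda I-M)$. A nondegenerate stationary point $x$ is a limit of solutions as $\varepsilon\to0$, so $\pi(w,\zeta(x))=0$. A companion pencil of $\pi$, padded to a fixed order, gives $M_0$ and $M_1$.
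\end{proof}

\subsection{An Algorithm for the Linear Speed Profile}

Much smaller matrices are available when the cost is quadratic in $C_\kappa$ and the medium is (M1). We treat $c=\gamma x_n$, the case of most practical interest. Let $S=\diag(1,-1,\dots,-1)$ and
\[
Y(x)=\frac1{x_n}\Bigl(\tfrac{\|x\|^2+1}2,\,x_1,\dots,x_{n-1},\,\tfrac{\|x\|^2-1}2\Bigr)^T,
\]
with entries $Y_0,\dots,Y_n$. This maps the half-space $x_n>0$ onto the sheet $Y^TSY=1$, $Y_0>0$, and $\cosh\gamma T(x,s)=Y(x)^TSY(s)$. Up to a constant, we therefore have
\begin{equation}\label{eq:lin}
\sum_jw_j\bigl(\cosh\gamma T(x,s_j)-\cosh\gamma d_j\bigr)^2=Y^TAY-2b^TY,
\end{equation}
where $A=\sum_jw_jz_jz_j^T$, $b=\sum_jw_j\cosh(\gamma d_j)z_j$, and $z_j=SY(s_j)$. For TOA noise of variance $\sigma_j^2$, the weighting rule of \cite{larsson} gives $w_j=(\sigma_j\gamma\sinh\gamma d_j)^{-2}$.

The stationary points are the solutions on the sheet of
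\begin{equation}\label{eq:kkt}
(A+\lambda S)Y=b,\qquad Y^TSY=1.
\end{equation}
As for the trust-region subproblem \cite{gander,adachi}, the multiplier $\lambda$ is an eigenvalue of a matrix of order $2n+2$, namely
\begin{equation}\label{eq:M}
M=\begin{pmatrix}-SA&I\\ Sbb^T&-SA\end{pmatrix}.
\end{equation}
If $A+\lambda S$ is invertible, then $X=(A+\lambda S)^{-1}SY$ satisfies $b^TX=1$, and $(X,Y)$ is an eigenvector. Otherwise, any $X\neq0$ in its kernel satisfies $b^TX=0$, and $(X,0)$ is an eigenvector.

At a solution of \eqref{eq:kkt}, the right side of \eqref{eq:lin} equals $-\lambda-b^TY$, which depends only on $\lambda$. The cost is coercive on the sheet, so Algorithm~\ref{alg} returns a global minimizer.

\begin{algorithm}[tb]
\caption{Localization With Speed $c=\gamma x_n$}\label{alg}
\textbf{Input:} Senders $s_j$, travel times $d_j$, weights $w_j$\\
\textbf{Output:} A global minimizer $x$ of \eqref{eq:lin}
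\begin{algorithmic}[1]
\State Form $A$, $b$, and the matrix $M$ in \eqref{eq:M}.
\State For each real eigenvalue $\lambda$ of $M$, find a solution of \eqref{eq:kkt} with $Y_0>0$, if there is one.
\State Keep the solution with the smallest value of $-\lambda-b^TY$.
\State Set $x_n=1/(Y_0-Y_n)$ and $x_i=x_nY_i$ for $1\le i<n$.
\end{algorithmic}
\end{algorithm}

\subsection{Necessity of Finite Rank}

\begin{proposition}\label{prop:nec}
If there is an eigenvalue formulation of size $N$ on $U$, then the functions $\ell(T(\cdot,s),d)$ span, modulo constants, a space of dimension at most $N^*=\binom{N^2+N+2n}{2n+1}$.
\end{proposition}
\begin{proof}
Suppose that $h_1,\dots,h_{N^*+1}$ are independent modulo constants. Choose $x_0$ distinct from their senders, with $\nabla\zeta(x_0)\ne0$. We add two groups of measurements.

The first group is noiseless, that is, $d_j=T(x_0,s_j)$. It contains two senders on opposite sides of $x_0$ on a ray, and enough others for the rank-one matrices $\nabla^2h_j(x_0)$ to span all symmetric matrices. The second group consists of $n$ noisy measurements with independent gradients $\nabla h_j(x_0)$.

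Let $w^0$ equal one on the first group and zero elsewhere. Then $x_0$ is a nondegenerate minimizer with cost zero. Because of the two opposite senders, the cost is bounded away from zero outside any neighborhood of $x_0$. For $w$ near $w^0$, there is thus an analytic stationary point $\hat x(w)$, which is the unique global minimizer when $w>0$.

Put $H=\nabla^2h(\hat x)$ and $\xi=H^{-1}\nabla\zeta(\hat x)$. The map $w\mapsto(\hat x,\xi)\in\RR^{2n}$ is a submersion at $w^0$. Indeed, the weights of the first group fix $\hat x$ and vary $H$ freely, while those of the second group move $\hat x$ freely. Hence the map is a submersion on an open set $\Omega$ of positive weights.

Let $\pi$ now be a nonzero real polynomial of least degree that vanishes on the graph $\lambda=\zeta(\hat x(w))$, $w\in\Omega$. Its degree is at most $N^2+N$. It must involve $\lambda$, so by minimality $\partial_\lambda\pi\ne0$ at some point of the graph. Since $\partial\hat x/\partial w_j=-H^{-1}\nabla h_j$, differentiation along the graph gives
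\begin{equation}\label{eq:diff}
\partial_{w_j}\pi=\partial_\lambda\pi\cdot\xi^T\nabla h_j(\hat x).
\end{equation}

Restrict $w$ to a $2n$-dimensional affine space through that point on which $(\hat x,\xi)$ are local coordinates. The left sides of \eqref{eq:diff} become polynomials in $2n+1$ variables of degree less than $N^2+N$. They lie in a space of dimension $N^*$. Some nontrivial combination $f$ of $h_1,\dots,h_{N^*+1}$ therefore satisfies $\xi^T\nabla f(x)=0$ for an open set of pairs $(x,\xi)$. Then $f$ is constant by analyticity, a contradiction.
\end{proof}

\subsection{The Number of Local Minima}

The method of \cite{larsson} also allows correlated noise and finds all stationary points. For such solvers, finite rank is necessary no matter how the matrix is computed from the data.

\begin{proposition}\label{prop:minima}
Let $\Psi$ be analytic with $\Psi'>0$, and suppose that the functions $\Psi(T(\cdot,s))$ span an infinite-dimensional space on $U$. For every $N$, there are residuals $r_j=\Psi(T(\cdot,s_j))-\Psi(d_j)$ and a matrix $W\succ0$ such that $r^TWr$ has at least $N$ nondegenerate local minima.
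\end{proposition}
\begin{proof}
Choose residuals $u_1,\dots,u_n$ that are local coordinates, and a small cube $O$ in these coordinates. Let $V$ be spanned on $O$ by all residuals with senders outside $\overline O$. It contains the constants. It is also infinite-dimensional, since the determinants $\det[\Psi(T(x_i,s_j))]$ are analytic on the connected set where all $x_i\ne s_j$.

Suppose that $V$ has dimension at most $N$ on every coordinate segment. Take a $u_1$-segment of maximal dimension, and at most $N$ values of $u_1$ at which evaluation is injective. The same values work on nearby segments. A function in $V$ is therefore determined by its restrictions to at most $N$ hyperplanes. Induction gives $\dim V\le N^n$, which is false.

So $V$ has dimension greater than $N$ on some segment, say $u_i=b_i$ for $i\ge2$. Near a point where the Wronskian of $N+1$ independent functions is nonzero, Hermite interpolation at $N+1$ nodes is uniquely solvable. This gives $f\in V$ with $N$ simple zeros on the segment. The function $f^2+\sum_{i\ge2}(u_i-b_i)^2$ has $N$ nondegenerate minima and equals $r^TWr$ with $W\succeq0$. The minima persist when a small multiple of $I$ is added to $W$.
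\end{proof}

\section{Travel Times of Finite Rank}\label{sec:rank}

Let $F$ be nonconstant and analytic on $(0,\delta)$. We say that $K(x,y)=F(T(x,y))$ has \emph{finite rank} on a ball $U$ if the functions $K_y=K(\cdot,y)$ span a finite-dimensional space $V$. Equivalently, the matrices $[F(T(x_i,y_j))]$ have bounded rank. This section and the next prove the following result.

\begin{theorem}\label{thm:rank}
Let $n\in\{2,3\}$. If $F(T)$ has finite rank on a ball, then a smaller ball is isometric to a ball in (M1), (M2), or (M3), and $F$ is a polynomial in $C_\kappa$.
\end{theorem}

From now on, gradients and inner products refer to $g$, extended bilinearly to complex vectors. A vector $\nu\neq0$ is \emph{null} if $|\nu|^2=0$, and a surface is null if its normals are. The word \emph{general} means outside a proper algebraic or analytic subset. We shrink $U$ freely.

If $y$ is not among the points used for a basis of $V$, then $K_y$ is a combination of functions that are analytic at $y$. So $F$ extends to an even analytic function, and $K$ is analytic on $U\times U$. Along a ray, $K$ equals $F(t-s)$. The derivatives of $F$ are thus linearly dependent, and $F$ is an exponential polynomial.

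\subsection{An Algebraic Model of the Medium}

Each $f=K_y$ satisfies
\begin{equation}\label{eq:trans}
df\wedge d|\nabla f|^2=0.
\end{equation}
These are polynomial conditions on $f$, so they hold on the Zariski closure of $\{K_y\}$ in $V\otimes\CC$.

\begin{proposition}\label{prop:radial}
Every real $f\in V$ that satisfies \eqref{eq:trans} and is close enough to $K_y$ is a function of $T(\cdot,y')$ for some point $y'$. Moreover, $y'\to y$ as $f\to K_y$.
\end{proposition}
\begin{proof}
Take a small $\varepsilon$ with $F'(\varepsilon)\ne0$. Then $f$ has a regular level set $\Sigma$ that is a small perturbation of the sphere of radius $\varepsilon$ about $y$. By \eqref{eq:trans}, near $\Sigma$ the function $f$ depends only on the signed distance to $\Sigma$. The inward normal rays $\gamma_z$, $z\in\Sigma$, therefore satisfy
\[
\nabla f(\gamma_z(t))=\phi(t)\dot\gamma_z(t),
\]
with $\phi$ independent of $z$. By analyticity, this holds for $0\le t\le2\varepsilon$. Differentiating in $z$ gives $\nabla_J\nabla f=\phi J'$ for the Jacobi fields $J$ of this family. Hence $\phi$ vanishes at every focal distance.

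As for the sphere, each $\gamma_z$ has $n-1$ focal distances in this interval, counted with multiplicity. They are close to $\varepsilon$ and continuous in $z$. The zeros of $\phi$ are isolated, so the focal distances do not depend on $z$. If $n=3$ and they were distinct, the Jacobi fields vanishing at the first one would define a line field on the $2$-sphere $\Sigma$, which is impossible.

All the fields $J$ thus vanish at the same $t_0$, and $y'=\gamma_z(t_0)$ is independent of $z$. The rays fill an open set of directions at $y'$, and $f$ is the same function of $t$ along each. Analyticity gives the claim.
\end{proof}

We will use the fact that near a smooth real point, the real points of a variety defined over $\RR$ form a manifold of the same dimension.

\begin{proposition}\label{prop:F}
There is $\eta\in\RR$ such that $F$ is a polynomial in $C_\eta$, and $C_\eta$ is a rational function of $F$ and $(F')^2$.
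\end{proposition}
\begin{proof}
The translates of $F$ span a finite-dimensional complex space. Let $\mathbb G$ be the Zariski closure of the group of translations acting on it. The group is commutative, so the stabilizer of $F$ is trivial. The reflection $t\mapsto-t$ conjugates each element of $\mathbb G$ to its inverse.

Fix a ray $\gamma$, and let $X$ be the Zariski closure of $\{K_{\gamma(s)}\}$. We may assume that $K_{\gamma(0)}$ is a smooth point of $X$. Restriction to $\gamma$ maps $X$ densely into the closure of the orbit $\mathbb GF$. The orbit is open in its closure, so a real $f\in X$ near $K_{\gamma(0)}$ restricts to $GF$ with $G\in\mathbb G$ near the identity.

By Proposition~\ref{prop:radial}, $f$ is radial. Its gradient along $\gamma$ is tangent to $\gamma$, since this is a linear condition satisfied by each $K_{\gamma(s)}$. Its center is therefore some $\gamma(s)$ with $s$ small. After composing $G$ with a translation, $GF$ is even. Then $GF=G^{-1}F$, so $G^2=I$ and $G=I$. Hence $f=K_{\gamma(s)}$. It follows that $\dim X=1$ and $\dim\mathbb G=1$.

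By the Jordan decomposition, $d/dt$ is then either nilpotent, or diagonalizable with eigenvalues that generate a group $\lambda\mathbb Z$. In the first case, $F$ is an even polynomial, and we take $\eta=0$. In the second case, $F$ is a polynomial in $\cosh\lambda t$. Since $F$ is real, $\bar\lambda=\pm\lambda$, and we take $\eta=-\lambda^2$. In both cases, $F$ and $C_\eta$ have the same complex periods.

The pair $(F,(F')^2)$ traces an algebraic curve, which gives an autonomous first-order differential equation for $F$. Suppose that the pair takes the same general value at $t_1$ and $t_2$. Uniqueness for this equation gives $F(t_1+t)=F(t_2\pm t)$. So $t_1\mp t_2$ is a period, and $C_\eta(t_1)=C_\eta(t_2)$. The map $C_\eta\mapsto(F,(F')^2)$ is therefore birational onto the curve.
\end{proof}

\begin{proposition}\label{prop:Z}
There is a smooth irreducible affine variety $Z$ of dimension $n$, defined over $\RR$, with the following properties. A ball in $U$ is an open subset of its real points. The metric $g$ and its volume form extend to regular nondegenerate tensors on $Z$. The function $C_\eta(T)$ extends to a regular function $C$ on $Z\times Z$.
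\end{proposition}
\begin{proof}
Let $Z_0$ be the Zariski closure of $\{K_y\}$, and let $K_y$ be a smooth point. A real $f\in Z_0$ near $K_y$ has the form $\tilde F(T(\cdot,y'))$ by Proposition~\ref{prop:radial}. The pair $(f,|\nabla f|^2)$ lies on the algebraic curve traced by $(F,(F')^2)$, since this is a closed condition on $f$. Near a general value of $t$, the functions $F$ and $\tilde F$ thus solve the same differential equation. Hence $\tilde F(t)=F(t+s)$ with $s$ small. Since $\tilde F'(0)=0$ and the zeros of $F'$ are isolated, $s=0$ and $f=K_{y'}$.

The map $y\mapsto K_y$ is an immersion, so $\dim Z_0=n$ and the map is a local chart. By symmetry, $K$ is the restriction of a bilinear form on $V$, and so it is regular on $Z_0\times Z_0$.

If $F(t)-F(0)$ has order $2j$ at zero, then the leading Taylor term of $K-F(0)$ along the diagonal is a constant times $g(v,v)^j$. The coefficients of $g$ and of its volume form are therefore algebraic functions on $Z_0$. Adjoin them to the function field. Let $Z$ be a smooth affine model on which both tensors are regular and nondegenerate, and which is \'etale over the smooth part of $Z_0$. A general point of $U$ has a neighborhood that lifts to $Z$.

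Now $K$ and $|\nabla_xK|^2=F'(T)^2$ are regular on $Z\times Z$. By Proposition~\ref{prop:F}, $C_\eta(T)$ is rational there and integral over $\CC[K]$. Since $Z\times Z$ is normal, it is regular.
\end{proof}

We now work with the complex points of $Z$. Being regular on a product of affine varieties, $C$ has finite rank, and so do its partial derivatives. By the identity theorem, $C$ is symmetric, $C(\exp_yv,y)=C_\eta(|v|)$ for all $y\in Z$ and small $v$, and
\begin{equation}\label{eq:eik}
|\nabla_xC|^2=|\nabla_yC|^2=C(4-\eta C).
\end{equation}
Write $p_y(x)=\nabla_yC(x,y)\in T_yZ$. Near $y$, the map $p_y$ is biholomorphic and sends the rays through $y$ to lines through the origin. Globally it need not be injective, but it cannot fold.

\begin{proposition}\label{prop:inj}
Let $y\in Z$.
\begin{enumerate}
\item[(i)] A general fiber of the direction map $[p_y]:Z\dashrightarrow\PP(T_yZ)$ is irreducible. Its closure is the Zariski closure of a ray through $y$.
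\item[(ii)] If $\eta C(x_0,y)\ne2$, then $p_y$ is injective on a neighborhood of $x_0$ with a proper algebraic subset removed.
\end{enumerate}
\end{proposition}
\begin{proof}
After blowing up $y$, the exceptional divisor is a section of the direction map. The generic fiber thus has a smooth rational point, so it is geometrically irreducible. This proves (i).

Let $\Gamma$ be the fiber over a general direction $[v]$, with $|v|^2=1$. For $x_1,x_2\in\Gamma$, put $a_i=1-\eta C(x_i,y)/2$ and $b_i=-\langle p_y(x_i),v\rangle$. We claim that
\begin{equation}\label{eq:add}
b_1\nabla_{x_1}C(x_1,x_2)=(b_1a_2-b_2a_1)\nabla_{x_1}C(x_1,y).
\end{equation}
If $x_i=\exp_y(t_iv)$, then $b_i=C_\eta'(t_i)$ and $b_1a_2-b_2a_1=C_\eta'(t_1-t_2)$, so \eqref{eq:add} holds near $y$. It holds on $\Gamma\times\Gamma$ by irreducibility.

Suppose that $x_1,x_2$ are near $x_0$, and that $p_y(x_1)=p_y(x_2)$ is nonzero with general direction. Then $b_1=b_2\ne0$. Also $a_1=a_2$, because \eqref{eq:eik} determines $C$ locally from $p_y$. By \eqref{eq:add}, $\nabla_{x_1}C(x_1,x_2)=0$. Near the diagonal, this forces $x_1=x_2$.
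\end{proof}

The proof of (i) applies equally to $Z\times Z\dashrightarrow\PP(TZ)$, so the exceptional pairs $(y,[v])$ lie in a proper algebraic subset.

\subsection{Finding All Planar Media}

\begin{proposition}\label{prop:plane}
If $n=2$ and $F(T)$ has finite rank, then $g$ has constant curvature $\kappa$, and $F$ is a polynomial in $C_\kappa$.
\end{proposition}
\begin{proof}
On a smooth projective completion of $Z$, the fibers of $[p_y]$ form a linear pencil $l_y$ without fixed components. Let $(y,y')$ be a general pair of nearby points. By Proposition~\ref{prop:inj}(i), the closure of the ray through them is a member of both $l_y$ and $l_{y'}$. The two pencils are thus distinct intersecting lines in the same complete linear system.

Fix a general pair $y_1,y_2$, and let $\Pi$ be the plane spanned by $l_{y_1}$ and $l_{y_2}$. For general $y$, the line $l_y$ meets these lines in two distinct points, so $l_y\subset\Pi$. The rational map $Z\dashrightarrow\PP^2$ defined by $\Pi$ therefore sends rays into straight lines. It is dominant, since $[p_{y_1}]$ and $[p_{y_2}]$ are independent functions.

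Beltrami's theorem states that a metric whose geodesics are straight in some chart has constant curvature \cite[\S40]{eisenhart}. Its proof is a tensor computation, which is valid for holomorphic metrics. So the curvature is constant on $Z$.

Write $F=\mathcal F(C_\kappa)$ with $\mathcal F$ analytic near zero. On a small disc, $V$ is invariant under the rotations about the center. Being finite-dimensional, it consists of trigonometric polynomials in the polar angle. For two points on a circle about the center, separated by the angle $\theta$, $C_\kappa(T)$ is a constant times $1-\cos\theta$. Hence $\mathcal F$ is a polynomial.
\end{proof}

\section{Media in Three Dimensions}\label{sec:space}

Let $n=3$. If $g$ has constant curvature, then Theorem~\ref{thm:rank} follows from Proposition~\ref{prop:plane}, applied to a totally geodesic surface. We therefore assume that the curvature is not constant. In three dimensions, this means that the trace-free Ricci tensor does not vanish identically.

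Define
\[
B=-\tfrac12\,dp_y:T_xZ\to T_yZ,\qquad\Delta=\det B,
\]
where the determinant is taken with respect to the volume form. The function $\Delta(x,y)$ is regular and symmetric, and $B=I$ on the diagonal. We will show that $\Delta$ vanishes on a hypersurface, and then read off the medium from the behavior of $C$ near it.

An example may help. In (M2) with $k=2$, $\alpha=0$, and $\beta=1/2$, we have
\[
C=(\|x\|^2+\|y\|^2)^2-4(x^Ty)^2.
\]
The hypersurface is $x^Ty=0$. On it, both gradients of $C$ point in the radial direction.

\subsection{Finding the Degenerate Pairs}

\begin{proposition}\label{prop:zero}
There is a point $(x_0,y_0)\in Z\times Z$ at which $C=0$, $\Delta=0$, $d_x\Delta\ne0$, $d_y\Delta\ne0$, and $\rank B=2$.
\end{proposition}
\begin{proof}
There is a null vector $\nu$ at some point $z$ with $\Ric(\nu,\nu)\ne0$. Near $z$, the ray $\exp_z(t\nu)$ is defined by $p_z\parallel\nu$, so its Zariski closure $\Lambda$ is an irreducible curve. The equation $p_z=-2t\nu$ defines a regular function $t$ on $\Lambda$. After deleting finitely many points, $\Lambda$ is smooth and $t$ is a local affine parameter everywhere. Note that $t$ need not be injective.

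For $(x,y)\in\Lambda\times\Lambda$, denote the parameters by $t,s$ and the tangents by $\dot x,\dot y$. The identities
\[
C=0,\qquad\nabla_xC=2(t-s)\dot x,\qquad\nabla_yC=2(s-t)\dot y
\]
hold near the diagonal, and hence everywhere. Differentiating them gives $B\dot x=\dot y$ and $B^*\dot y=\dot x$. So $B$ maps the flag $\CC\dot x\subset\dot x^\perp$ into the flag $\CC\dot y\subset\dot y^\perp$. In oriented null frames, it is triangular with diagonal $(1,\Delta,1)$.

Near the diagonal, $B$ agrees on $\dot x^\perp$ with the differential of $\exp_y^{-1}$. The Jacobi equation on the line $\dot x^\perp/\CC\dot x$ then gives
\begin{equation}\label{eq:jac}
\Delta\,J=t-s,
\end{equation}
where $\partial_t^2J+\Ric(\dot x,\dot x)J=0$, with $J=0$ and $\partial_tJ=1$ at $x=y$. In particular,
\[
\Delta=1+\tfrac16\Ric(\dot y,\dot y)(t-s)^2+\cdots
\]
is not constant on $\Lambda\times\Lambda$.

By a theorem of Rosenlicht \cite{rosenlicht}, a nowhere vanishing regular function on a product of irreducible varieties has the form $a(x)b(y)$. If $\Delta$ had this form, symmetry would give $\Delta(x,y)^2=\Delta(x,x)\Delta(y,y)=1$. So $\Delta$ has a zero $(x_0,y_0)\in\Lambda\times\Lambda$, and $\rank B=2$ there.

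Since $J$ solves a linear differential equation, it continues holomorphically along every path in $\Lambda\times\Lambda$, and \eqref{eq:jac} persists. At $(x_0,y_0)$, we get $J\,d\Delta=dt-ds$. Both partial derivatives of $\Delta$ are thus nonzero.
\end{proof}

Let $R$ be the irreducible component of $\{\Delta=0\}$ through $(x_0,y_0)$. Near that point, $C$ is small, $B$ has rank two on $R$, and the slices $R_y=\{x:(x,y)\in R\}$ are smooth surfaces.

\begin{proposition}\label{prop:dir}
Near a general point of $R$, the field $\nabla_xC$ is nonzero and tangent to $R$, and its direction on $R$ depends only on $x$. The same holds with $x$ and $y$ interchanged.
\end{proposition}
\begin{proof}
Work near $(x_0,y_0)$ and fix $y$. Suppose that the restriction of $p_y$ to $R_y$ had rank two. At a general point of $R_y$, the map $p_y$ would then have the normal form $(z_1,z_2,z_3^e)$, with $e\ge2$ because $\Delta=0$. This contradicts Proposition~\ref{prop:inj}(ii). Since $\rank B=2$, the restriction has rank exactly one. In particular, $p_y$ does not vanish identically on $R_y$.

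Differentiating \eqref{eq:eik} in $y$ gives
\[
dp_y(\nabla_xC)=(2-\eta C)\,p_y,
\]
where $C$ is locally a function of $p_y$. So $p_y$ carries the flow of $\nabla_xC$ to a radial flow on $T_yZ$. Its critical set $R_y$ is therefore invariant under the flow.

It follows that the line $dp_y(TR_y)$ contains $p_y$. The direction of $p_y=\nabla_yC$ is thus locally constant on $R_y$. The remaining claims follow by symmetry.
\end{proof}

\subsection{Excluding the Null Case}

\begin{proposition}\label{prop:null}
The function $C$ does not vanish identically on $R$.
\end{proposition}
\begin{proof}
Suppose that it does. Then $dC$ is conormal to $R$. By Proposition~\ref{prop:dir}, the slices $R_y$ are locally leaves of a single foliation, and the same holds for the slices in the other variable. So $R$ is locally of the form $\phi(x)=\psi(y)$. The leaves are algebraic, and they are null by \eqref{eq:eik}.

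The components of the two slices through a general point of $R$ depend rationally on that point. We thus obtain algebraic families of null surfaces $E_\sigma$ and $E'_\sigma$, parametrized by an irreducible curve $\mathcal B$, with $C=0$ on $E_\sigma\times E'_\sigma$. Each family sweeps out a dense subset of $Z$. Since $C$ is defined over $\RR$, the complex conjugate families $\bar E_\omega$ and $\bar E'_\omega$, $\omega\in\bar{\mathcal B}$, have the same properties.

Near a general point of $U$, a branch of the family $E_\sigma$ is a foliation. Its normal $\nu$ at that point is null, and the conjugate foliation has normal $\bar\nu$. These vectors are independent, because $g$ is positive definite on $U$. Hence $E_\sigma$ and $\bar E_\omega$ meet transversally somewhere for an open set of pairs $(\sigma,\omega)$. This condition is constructible, so it holds for a general pair in $\mathcal B\times\bar{\mathcal B}$. The same is true of $E'_\sigma$ and $\bar E'_\omega$.

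Fix a general pair. Let $y$ be a transversal point of the curve $E'_\sigma\cap\bar E'_\omega$, with tangent $e\ne0$. Both $f=C(\cdot,y)$ and its derivative $\dot f=\langle p_y,e\rangle$ along the curve vanish on $E_\sigma\cup\bar E_\omega$.

Consider a transversal point of $E_\sigma\cap\bar E_\omega$, where $f$ vanishes to order at least two. Comparing the lowest-order terms in \eqref{eq:eik} shows that the order is exactly two, and that the Hessian $H$ satisfies $H^2=2H$. So $f$ is a unit times the equations of the two surfaces, and $\dot f=uf$ with $u$ holomorphic. Differentiating \eqref{eq:eik} along $e$ gives $\langle\nabla f,\nabla\dot f\rangle=(2-\eta f)\dot f$, which reduces to
\[
\langle\nabla f,\nabla u\rangle=-2u.
\]

The linear part of the field $\nabla f$ is $H$, with eigenvalues $0$ and $2$. It acts on homogeneous polynomials with nonnegative eigenvalues. The lowest-order term of $u$ would have eigenvalue $-2$, so $u=0$. Thus $\langle p_y,e\rangle=0$ on all of $Z$. This is impossible, since $p_y$ is biholomorphic near $y$.
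\end{proof}

\subsection{Recovering the Metric}

\begin{proposition}\label{prop:warp}
Near a general point of $U$, the medium is a warped product
\begin{equation}\label{eq:warp}
g=dr^2+\varphi(r)^2g_0,
\end{equation}
where $g_0$ is a metric on a surface.
\end{proposition}
\begin{proof}
We work near a general point of $R$ at which $C$ is small and nonzero. There $C=C_\eta(T)$ for a holomorphic function $T$ with $|\nabla_xT|^2=|\nabla_yT|^2=1$.

\emph{Step 1: Coordinates.}
By Proposition~\ref{prop:dir}, there are unit one-forms $\omega$ and $\tilde\omega$ such that $d_xT=\omega(x)$ and $d_yT=\tilde\omega(y)$ at the points of $R$. The two-form $d\omega+d\tilde\omega$ restricts to zero on $R$, so at these points it equals $d\Delta\wedge\chi$ for some covector $\chi$. It has no mixed $xy$ terms, while $d_x\Delta$ and $d_y\Delta$ are nonzero. This forces $\chi\parallel d\Delta$, so both forms are closed.

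Write $\omega=dr$ and $\tilde\omega=d\tilde r$, with constants chosen so that $T=r+\tilde r$ on $R$. Introduce coordinates $x=(r,a)$ and $y=(\tilde r,\tilde a)$, with $a,\tilde a\in\CC^2$ constant along the gradient lines. The metric takes the forms $dr^2+g_r$ and $d\tilde r^2+\tilde g_{\tilde r}$. Both $\partial_r$ and $\partial_{\tilde r}$ are tangent to $R$, so $R$ has a reduced equation $\psi(a,\tilde a)=0$. The function $T-r-\tilde r$ and its differential vanish on $R$, so it is divisible by $\psi^2$.

The mixed Hessian of $T$ annihilates $\nabla_xT$ and $\nabla_yT$. Use the bases $(\nabla_xT,\partial_a)$ and $(\nabla_yT,\partial_{\tilde a})$. Row and column operations then reduce the mixed Hessian of $C$ to
\begin{equation}\label{eq:block}
\diag\bigl(C_\eta''(T),\ C_\eta'(T)\,\partial_a\partial_{\tilde a}T\bigr).
\end{equation}
Since $\rank B=2$ on $R$, the quotient by $\psi^2$ is nonzero there. So
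\begin{equation}\label{eq:T}
T=r+\tilde r+\frac{\psi^2}{2\mu}
\end{equation}
with $\mu$ holomorphic and nonzero.

\emph{Step 2: The direction of $d_a\psi$ varies.}
Suppose that, on $\psi=0$, this direction were independent of $\tilde a$. The curves $\psi(\cdot,\tilde a)=0$ would be leaves of one foliation, and we could take $\psi=a_1-\tilde a_1$. By \eqref{eq:T}, the off-diagonal entries of $\partial_a\partial_{\tilde a}T$ would be $O(\psi)$, and the last diagonal entry would be $O(\psi^2)$. By \eqref{eq:block}, $\Delta$ would vanish to second order on $R$, contrary to Proposition~\ref{prop:zero}. In the same way, the direction of $d_{\tilde a}\psi$ varies with $a$.

\emph{Step 3: A rational relation.}
The terms of order $\psi^2$ in the equations $|\nabla_xT|^2=|\nabla_yT|^2=1$ give, on $R$,
\begin{equation}\label{eq:mu}
\partial_r\mu=g_r^{-1}(d_a\psi,d_a\psi),\quad
\partial_{\tilde r}\mu=\tilde g_{\tilde r}^{-1}(d_{\tilde a}\psi,d_{\tilde a}\psi).
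\end{equation}
Fix a general pair $(a,\tilde a)$ with $\psi=0$. Then $\mu=u(r)-v(\tilde r)$, where $u$ and $v$ are nonconstant by Step~2.

By \eqref{eq:T}, a second derivative of $C$ in $a$, transversal to $R$, is a nonzero constant times $C_\eta'(r+\tilde r)/\mu$. This function of $(r,\tilde r)$ therefore has finite rank. Put $\tau(r)=r$ if $\eta=0$, and $\tau(r)=e^{2i\sqrt\eta\,r}$ otherwise. Define local functions $L$ and $\tilde L$ by $L(u(r))=\tau(r)$ and $\tilde L(v(\tilde r))=\tau(-\tilde r)$. After removing factors that depend on one variable only, we find that
\[
\frac{L(u)-\tilde L(v)}{u-v}
\]
has finite rank.

This is a Loewner kernel, and we use the standard argument from rational interpolation \cite{antoulas}. Let $v_1,\dots,v_N$ give a basis of its columns, and let $v_0$ be any other value. There is a linear relation among these $N+1$ columns, with coefficients $c_i$ and $c_0=1$. Solving it gives
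\[
L(u)=\sum_{i=0}^N\frac{c_i\tilde L(v_i)}{u-v_i}\Big/\sum_{i=0}^N\frac{c_i}{u-v_i}.
\]
So $L$ is rational, and $L(v_0)=\tilde L(v_0)$. Hence one rational function $L$, which may depend on $(a,\tilde a)$, satisfies
\begin{equation}\label{eq:L}
\tau(r)=L(u(r)),\qquad\tau(-\tilde r)=L(v(\tilde r)).
\end{equation}

\emph{Step 4: The metrics $g_r$ are proportional.}
Fix a general $a$ and vary $\tilde a$. By \eqref{eq:mu}, each resulting function $u$ is a linear combination of $1$ and the three entries of $\int g_r^{-1}dr$. Three distinct directions of $d_a\psi$ determine these entries. By \eqref{eq:L}, the fields $\CC(u)$ therefore lie between $\CC(\tau)$ and one fixed finite extension of it.

There are only finitely many such fields. So infinitely many directions give the same field, and the corresponding functions $u$ are M\"obius functions of one generator. M\"obius functions with distinct poles are linearly independent modulo constants, so at most three poles occur.

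We can thus find three distinct directions whose functions $u$ are affine functions of each other. By \eqref{eq:mu}, the ratios of the values of $g_r^{-1}$ on these directions do not depend on $r$. Hence $g_r=\varphi(r,a)^2g_0$, with $g_0$ independent of $r$. The same argument applies to $\tilde g_{\tilde r}$.

\emph{Step 5: The factor depends only on $r$.}
Now fix $\tilde a$, and let $a$ move along the curve $\psi(\cdot,\tilde a)=0$. By Step~4 and \eqref{eq:mu}, $v$ changes only by affine maps. By the second identity in \eqref{eq:L}, $L$ equals a fixed rational function $L_0$ composed with an affine map. By the first identity, $u$ is an affine function of one of the finitely many branches of $L_0^{-1}\circ\tau$. Therefore
\[
u''/u'=-2\,\partial_r\log\varphi
\]
is constant along the curve for each $r$. By Step~2, these curves pass through a general $a$ in more than one direction. So $\partial_r\log\varphi$ is independent of $a$. Absorbing a function of $a$ into $g_0$ gives \eqref{eq:warp} on a complex open subset of $Z$.

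\emph{Step 6: Return to real points.}
For \eqref{eq:warp}, the trace-free Ricci tensor is $E=\lambda(dr^2-g/3)$, where $\lambda\not\equiv0$ by assumption. Since $\lambda=3\tr E^3/\tr E^2$, the tensor $dr^2$ extends to a rational tensor on $Z$ that is real on $U$. Near a general point of $U$, it equals $\omega^2$ for a real unit one-form $\omega$. The identities
\[
\nabla\omega=\tfrac12(\operatorname{div}\omega)(g-\omega^2),\qquad d(\operatorname{div}\omega)\wedge\omega=0
\]
do not depend on the sign of $\omega$, and they persist under analytic continuation. The first says that $\omega=dr$ and that the level sets of $r$ are umbilic. The second says that their mean curvature depends only on $r$. Together they give \eqref{eq:warp}.
\end{proof}

\subsection{Completing the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Only the metric \eqref{eq:warp} remains. The surface over a geodesic of $g_0$ is totally geodesic. By Proposition~\ref{prop:plane}, its curvature $\kappa=-\varphi''/\varphi$ is constant, and $F=\mathcal F(C_\kappa)$ for a polynomial $\mathcal F$. Then $\epsilon=(\varphi')^2+\kappa\varphi^2$ is also constant. The law of cosines on this surface reads
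\[
C_\kappa(T)=C_\kappa(r_1-r_2)+\varphi(r_1)\varphi(r_2)C_\epsilon(\theta),
\]
where $\theta$ is the distance in $g_0$.

Setting $r_1=r_2=r$, we see that $\mathcal F(\varphi(r)^2C_\epsilon(\theta))$ has finite rank for each $r$. By Proposition~\ref{prop:plane} again, $g_0$ has constant curvature $\kappa_0$, and this function is a polynomial in $C_{\kappa_0}(\theta)$. It has a nonzero complex period exactly when $\epsilon\ne0$, and also exactly when $\kappa_0\ne0$.

The planes tangent to the level sets of $r$ have curvature $\kappa+(\kappa_0-\epsilon)/\varphi^2$. Since $g$ does not have constant curvature, $\epsilon\ne\kappa_0$. Both numbers are therefore nonzero, and $\varphi$ is not constant. Evaluating at the period $\theta_0=2\pi/\sqrt{\kappa_0}$ gives
\[
\mathcal F\bigl(\varphi(r)^2C_\epsilon(\theta_0)\bigr)=\mathcal F(0)\quad\text{for all } r.
\]
Hence $C_\epsilon(\theta_0)=0$, that is, $\epsilon=k^2\kappa_0$ for an integer $k\ge2$. After rescaling $g_0$, we have $\kappa_0=\pm1$ and
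\[
(\varphi')^2+\kappa\varphi^2=\pm k^2.
\]

This determines $\varphi$ up to a shift and a reflection of $r$. The upper sign is realized by (M2), where $dr=d\|x\|/c$ and $\varphi=\|x\|/c$. The lower sign requires $\kappa<0$. It is realized by (M3), where $dr=\varphi\,d\vartheta$ and $\varphi=1/(\alpha\sin k\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:suff} and \ref{prop:nec} give (c)$\Rightarrow$(a)$\Rightarrow$(b). Assume (b). Theorem~\ref{thm:rank}, applied to one function $\ell(\cdot,d)$, identifies the medium. Proposition~\ref{prop:plane}, applied on a surface from Proposition~\ref{prop:models}, shows that every $\ell(\cdot,d)$ is a polynomial in $C_\kappa$. By (b), these polynomials span a finite-dimensional space, so their degrees are bounded.
\end{proof}

Geometrically, (M2) is a space of constant curvature in which all angles at one point have been multiplied by $k$. In (M3), hyperbolic space is instead stretched by the factor $k$ along one plane and the surfaces equidistant from it. Up to scale, its metric is $dr^2+k^2\cosh^2r\,g_0$, with $g_0$ hyperbolic. This metric is smooth and complete, so finite rank does not imply constant curvature even for complete media.

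\section{Conclusion}

We have determined all analytic media in two and three dimensions, and all analytic unimodal noise models, for which localization is an eigenvalue problem of fixed size. The formulation of \cite{larsson} is the simplest member of a short list, which also contains the linear speed profile and two families of media with variable curvature. Outside this list, the size of an exact formulation must grow with the number of senders. With correlated Gaussian residuals, so must the worst-case number of local minima. Theorem~\ref{thm:rank} also delimits every other method that needs matrices of transformed travel times to have bounded rank.

The results are theoretical, and we have not tested Algorithm~\ref{alg} numerically. We leave open the classification for $n\ge4$, where further examples such as the complex projective spaces appear \cite{besse}. Media with wind or currents, and costs that depend on the sender other than through the travel time and the measurement, are also not covered.

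\end{document}
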